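# Optimal determination of a structural break in a mean-reverting process with unknown regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Mamon and Nkurunziza (2016) showed that a change point in the drift of a generalised Ornstein–Uhlenbeck process can be located with an error that is bounded in probability. We determine how unlikely an error of a given size can be made when the parameters of both regimes are unknown. Our estimator falls beyond a date $t$ with probability at most $e^{-\mathcal I}$, up to a factor polynomial in $\mathcal I$. Here $\mathcal I$ is the least Rényi divergence of order $1/2$ from a model without a break, computed on the side of $t$ that contains the break. The bound holds for every sample length, shift and date. Its exponent cannot be improved when either the shift or the relative error is below a fixed threshold, and maximum likelihood does not attain it. For shrinking shifts, the limit law of the estimator has tail $(2/\pi)e^{-z/4}$, and no estimator has a smaller constant.

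## 1. Introduction

### 1.1. Background

The generalised Ornstein–Uhlenbeck (OU) process of Dehling, et al. (2010) reverts to a seasonal level, which makes it a natural model for interest rates and commodity prices. Dehling, et al. (2014) gave a test for a break in its drift. Chen, Mamon and Nkurunziza (2016), henceforth CMN, estimated the date of the break by least squares and by maximum log-likelihood (MLL). Their main result is that, for a fixed shift, the dating error stays bounded in probability as the sample length $T$ grows.

Several breaks were treated by Chen, Mamon and Davison (2016) and Nkurunziza and Fu (2019). Tonaki, et al. (2021) obtained rates and a limit law for discretely observed ergodic diffusions. For a change in the mean of independent observations, exponential error bounds appear in Golubev and Spokoiny (2009) and Verzelen, et al. (2023). The latter are optimal up to constants in the exponent.

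The closest results on sharp exponents also concern independent observations. With two known distributions and a prescribed tolerance, the minimax exponent is governed by the Chernoff information (Korostelev (1997); Puhalskii and Spokoiny (1998)). Yadav, et al. (2026) give finite-sample bounds in that setting. He, et al. (2021) allow unknown distributions on a finite alphabet, but use training samples and let the estimator abstain.

We work with one dependent sample, from which both regimes must be learned, and make three contributions. Firstly, we construct one estimator with an explicit error exponent that is valid for all shifts and all error sizes, up to errors of order $T$. Secondly, we prove a converse that matches this exponent up to a logarithmic term. The exponent is not linear in the error $x$: for a fixed shift, the unknown regimes cost an amount of order $x^2/T$. Thirdly, for shrinking shifts we go beyond the exponent and find the best constant in front of the exponential.

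Several ideas are borrowed. Weighting each likelihood by the exponential of a target exponent comes from Feder and Merhav (2002). The Rényi divergence of order $1/2$ occurs as an exponent in the outlier tests of Li, et al. (2014). Elliott and Müller (2007) judge a candidate date by whether a break remains on either side of it. We analyse integrated likelihoods in the manner of Ibragimov and Has'minskii (1981), and our converse uses the tilting method of Bahadur and Ranga Rao (1960).

### 1.2. Motivating examples

#### 1.2.1. A large shift

CMN simulate a classical OU process with $\sigma=0.2$ and $T=50$, whose parameters $(\mu,a)$ move from $(0.08,0.1)$ to $(2.5,1)$ at time $25$. By (3.3) below, the divergence rate between these regimes is about $0.518$. Treating them as known would assign the exponent $2.59$ to a delay of five time units. However, the single regime $(0.033,0.03)$ lies at divergence only $1.32$ from the true model on $[0,30]$. Slow mean reversion imitates the break, and about half of the exponent is lost if this regime is allowed.

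#### 1.2.2. A small shift

Suppose a small shift at time $\tau$ carries information $J$ per unit time. Our exponent for a delay $x$ is then asymptotic to
$$\frac J4\,\frac{\tau x}{\tau+x}.$$
It is close to $Jx/4$ only when $x$ is small compared with $\tau$.

Section 2 states the problem and Section 3 computes the divergences. Section 4 presents the estimator and its optimality, Section 5 gives the exact constant, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Description of the change-point problem

We observe on $[0,T]$, with $T\ge1$, the solution of
$$dX_t=V(t)\vartheta(t)\,dt+\sigma\,dW_t,\qquad V(t)=(\varphi_1(t),\dots,\varphi_p(t),-X_t),\tag{2.1}$$
where $W$ is a Brownian motion and $X_0$ is a constant. A *model* is a triple $\vartheta=(\theta_1,\theta_2,\tau)$. We identify it with the function equal to $\theta_1$ before $\tau$ and to $\theta_2$ afterwards.

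A parameter $\theta=(\mu_1,\dots,\mu_p,a)^\top$ gives the drift $L_\theta(t)-aX_t$, where $L_\theta=\sum_i\mu_i\varphi_i$. The path determines $\sigma$, so we divide $X$ and the $\mu_i$ by $\sigma$ and take $\sigma=1$.

**Assumption 1.** The functions $\varphi_i$ are bounded, measurable, 1-periodic and orthonormal in $L^2[0,1]$.

**Assumption 2.** The parameters $\theta_1$ and $\theta_2$ are distinct interior points of a known compact convex set $\Theta\subset\mathbb R^p\times(0,\infty)$, and $0<\tau<T$.

Both assumptions hold throughout. Write $\mathcal P=\Theta^2\times[0,T]$ and $\delta=\|\theta_1-\theta_2\|$. For $0<\kappa<1/2$, let $\mathcal P_\kappa$ consist of the models in $\mathcal P$ with $\delta>0$, with $\kappa T\le\tau\le(1-\kappa)T$, and with both $\theta_j$ at distance at least $\kappa$ from the boundary of $\Theta$. Our estimator does not use $\kappa$.

For an estimator $\bar\tau$ and a date $t\ne\tau$, we study
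$$\mathcal R_\vartheta(\bar\tau,t)=\begin{cases}P_\vartheta(\bar\tau\ge t),&t>\tau,\\ P_\vartheta(\bar\tau\le t),&t<\tau.\end{cases}$$

## 3. Earlier likelihood-based results and new preliminaries

**Notation.** The letters $k$ and $K$ denote small and large positive constants, which may change from line to line. They depend only on $\Theta$, $\kappa$, $X_0$ and the $\varphi_i$, as do the constants in $O(\cdot)$. We write $A\asymp B$ for $kB\le A\le KB$. Dots denote derivatives in $\lambda$, and primes label a second parameter or model.

### 3.1. The likelihood and the MLL estimator

By Girsanov's theorem, $P_\vartheta$ has the density
$$\mathcal L_\vartheta=\exp\Big\{\int_0^TV(t)\vartheta(t)\,dX_t-\frac12\int_0^T(V(t)\vartheta(t))^2dt\Big\}\tag{3.1}$$
with respect to Wiener measure started at $X_0$. Integrals written without a differential refer to this measure. We take the MLL estimator $\hat\tau$ to be the date in a maximiser of (3.1) over the compact set $\mathcal P$.

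Under every model, $X$ is Gaussian with bounded mean, and $|\mathrm{Cov}(X_v,X_w)|\le Ke^{-k|v-w|}$. Within a regime $\theta$, its variance approaches $1/(2a)$ exponentially fast. Its mean approaches, equally fast, the periodic solution $h_\theta$ of $dh/dt=L_\theta-ah$. Hence, on an interval $I$ within that regime,
$$E\Big\|\int_IV^\top V\,dt-|I|\,\Sigma(\theta)\Big\|^2\le K(1+|I|).\tag{3.2}$$
Here $\Sigma(\theta)$ is the positive definite information matrix of Dehling, et al. (2010). Its quadratic form at $(\nu_1,\dots,\nu_p,\alpha)^\top$ is
$$\int_0^1\Big(\sum_i\nu_i\varphi_i-\alpha h_\theta\Big)^2dt+\frac{\alpha^2}{2a}.$$
We put $J=(\theta_1-\theta_2)^\top\Sigma(\theta_1)(\theta_1-\theta_2)$, so that $J\asymp\delta^2$.

### 3.2. New results for the analysis of error probabilities

Let $\omega_n=2\pi n$ and $\widehat f(n)=\int_0^1f(t)e^{-i\omega_nt}dt$. For $\theta,\theta'\in\Theta$ and $0\le\lambda\le1$, set
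$$a_\lambda=(1-\lambda)a+\lambda a',\qquad b_\lambda=\sqrt{(1-\lambda)a^2+\lambda a'^2},$$
$$e_n=(a+i\omega_n)\widehat L_{\theta'}(n)-(a'+i\omega_n)\widehat L_\theta(n).$$
Define
$$\psi_\lambda(\theta,\theta')=\frac{b_\lambda-a_\lambda}2+\frac{\lambda(1-\lambda)}2\sum_{n\in\mathbb Z}\frac{|e_n|^2}{\omega_n^2+b_\lambda^2},\qquad\mathcal D=2\psi_{1/2}.\tag{3.3}$$
Proposition 3.2 identifies $\mathcal D$ as the Rényi divergence rate of order $1/2$. We write $\nabla\mathcal D$ for its gradient in the second argument.

**Proposition 3.1.** *The following hold uniformly in $\theta,\theta'\in\Theta$ and $\lambda\in[0,1]$.*

*(i) We have $\psi_0=\psi_1=0$, and each of $-\ddot\psi_\lambda$, $\mathcal D$ and $\mathcal D\pm\dot\psi_{1/2}$ is $\asymp\|\theta'-\theta\|^2$.*

*(ii) The function $\mathcal D$ is symmetric and smooth, and*
$$\mathcal D(\theta,\theta')=\tfrac14(\theta'-\theta)^\top\Sigma(\theta)(\theta'-\theta)+O(\|\theta'-\theta\|^3).$$

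*(iii) We have $(\theta'-\theta)^\top\nabla\mathcal D(\theta,\theta')\ge k\|\theta'-\theta\|^2$ and $\|\nabla\mathcal D(\theta,\theta')\|\asymp\|\theta'-\theta\|$.*

*(iv) If $w>0$ and $\theta^*$ minimises $\mathcal D(\theta,\cdot)+w\mathcal D(\theta',\cdot)$ over $\Theta$, then*
$$\|\theta^*-\theta\|\le Kw\|\theta^*-\theta'\|,\qquad\|\theta^*-\theta'\|\le K\|\theta-\theta'\|.$$

*Proof.* For fixed $\theta$, the number $e_n$ is linear in $\theta'-\theta$. Indeed, $e_n/(a+i\omega_n)$ is the $n$th Fourier coefficient of $L_{\theta'}-L_\theta-(a'-a)h_\theta$. Parseval's identity gives the expansion in (ii), and also
$$(a'-a)^2+\sum_n\frac{|e_n|^2}{1+\omega_n^2}\asymp\|\theta'-\theta\|^2.$$
The series in (3.3) may be differentiated termwise because the Fourier coefficients of the $\varphi_i$ are square summable. In particular,
$$-\ddot\psi_\lambda=\frac{(a'^2-a^2)^2}{8b_\lambda^3}+\sum_n|e_n|^2\frac{(\omega_n^2+a^2)(\omega_n^2+a'^2)}{(\omega_n^2+b_\lambda^2)^3}\asymp\|\theta'-\theta\|^2.$$
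Taylor's formula at $1/2$, evaluated at $0$ and $1$, completes (i).

With $b=b_{1/2}$, differentiation along the ray from $\theta$ through $\theta'$ gives
$$(\theta'-\theta)^\top\nabla\mathcal D=\frac{(a'-a)^2(a'+a)}{4b(a'+b)}+\frac14\sum_n|e_n|^2\frac{2\omega_n^2+a^2+aa'}{(\omega_n^2+b^2)^2}.$$
This and (ii) yield (iii).

For (iv), the derivative of the objective at $\theta^*$ in the direction $\theta-\theta^*$ is non-negative, so (iii) gives the first inequality. Comparison with the value at $\theta$ gives $\mathcal D(\theta',\theta^*)\le\mathcal D(\theta',\theta)$, and hence the second. ∎

For two models, put
$$\Psi_\lambda(\vartheta,\vartheta')=\int_0^T\psi_\lambda(\vartheta(v),\vartheta'(v))\,dv,\qquad d(\vartheta,\vartheta')^2=\int_0^T\|\vartheta(v)-\vartheta'(v)\|^2dv.$$

**Proposition 3.2.** *Let $\vartheta,\vartheta'\in\mathcal P$.*

*(i) For $0\le\lambda\le1$, we have $\big|\log\int\mathcal L_\vartheta^{1-\lambda}\mathcal L_{\vartheta'}^\lambda+\Psi_\lambda(\vartheta,\vartheta')\big|\le K$.*

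*(ii) If $q\ge1$ and $d(\vartheta,\vartheta')\le k/q$, then $E_\vartheta(\mathcal L_{\vartheta'}/\mathcal L_\vartheta)^{\pm q}\le2$.*

*Proof.* (i) We use the classical change of drift for quadratic functionals. Let $[v,w]$ be one of the at most three intervals on which both models are constant, with values $\theta$ and $\theta'$. Put
$$\gamma=\lambda(1-\lambda),\quad\alpha=a'-a,\quad f=L_{\theta'}-L_\theta,\quad L=L_\theta+\lambda f,\quad b=b_\lambda,\quad c=b-a_\lambda.$$
Then $c(2b-c)=\gamma\alpha^2$. Let $g$ be the periodic solution of $dg/dt=bg+cL-\gamma\alpha f$, so that $|g|\le K\sqrt c$. Set
$$G(t,x)=g(t)x-\tfrac12cx^2,\qquad U=\tfrac12(c+\gamma f^2-2Lg-g^2).$$
Comparing the coefficients of $1$, $x$ and $x^2$ shows that
$$\partial_tG+(L-a_\lambda x)\partial_xG+\tfrac12\partial_x^2G+\tfrac12(\partial_xG)^2=\tfrac\gamma2(f-\alpha x)^2-U.$$

The contribution of $[v,w]$ to $\mathcal L_\vartheta^{1-\lambda}\mathcal L_{\vartheta'}^\lambda$ is the likelihood of the drift $L-a_\lambda x$, multiplied by $\exp\{-\frac\gamma2\int_v^w(f-\alpha X_t)^2dt\}$. By Itô's formula, it equals
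$$\mathcal L^*\exp\Big\{-\int_v^wU\,dt+G(v,X_v)-G(w,X_w)\Big\},\tag{3.4}$$
where $\mathcal L^*$ is the likelihood on $[v,w]$ of the drift $L+g-bx$.

Since $\widehat g(n)=(\gamma\alpha\widehat f(n)-c\widehat L(n))/(b-i\omega_n)$, expanding the squares gives
$$\gamma|\widehat f(n)|^2-2\,\mathrm{Re}\big(\overline{\widehat L(n)}\,\widehat g(n)\big)-|\widehat g(n)|^2=\frac{\gamma|e_n|^2}{\omega_n^2+b^2}.$$
Thus $\int_0^1U\,dt=\psi_\lambda$, and $\int_v^wU\,dt=(w-v)\psi_\lambda+O(1)$.

It remains to bound the expectation, under the new drifts, of the product of the factors $e^{G(v,X_v)-G(w,X_w)}$. The second moments of $X$ are bounded, so Jensen's inequality gives the lower bound $e^{-K}$. For the upper bound, we show that each factor has conditional expectation at most $K$ given $X_v=x$, uniformly in $x$.

If $w-v\le1$, this follows from (3.4), because a Hellinger integral is at most one. Otherwise,
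$$X_w=rx+O(1)+\sqrt{(1-r^2)/(2b)}\,N,$$
with $N$ standard normal and $r=e^{-b(w-v)}\le1-k$. Put $y=\sqrt c\,x$ and $s^2=c(1-r^2)/(2b)\le(1-r^2)/2$. The Cauchy–Schwarz inequality gives $(ry+sN)^2\le\frac{3+r^2}4(y^2+\frac23N^2)$. Therefore
$$G(v,x)-G(w,X_w)\le\tfrac12\{(ry+sN)^2-y^2\}+K(1+|y|+|N|)\le\tfrac13N^2+K(1+|N|),$$
and the exponential of the right side is integrable.

(ii) Write the likelihood ratio as $\exp(M-\langle M\rangle/2)$. By the Cauchy–Schwarz inequality, its moments of order $\pm q$ are at most $(Ee^{3q^2\langle M\rangle})^{1/2}$. Jensen's inequality with the weight $\|\vartheta(v)-\vartheta'(v)\|^2/d^2$ gives
$$Ee^{3q^2\langle M\rangle}\le\sup_vE\exp(3q^2d^2\|V(v)\|^2).$$
This is at most $4$ when $qd$ is small. ∎

We now define the exponent. It is the least divergence from a single regime on the side of $t$ that contains the break:
$$\mathcal I(\vartheta,t)=\begin{cases}\displaystyle\min_{\theta\in\Theta}\{\tau\,\mathcal D(\theta_1,\theta)+(t-\tau)\,\mathcal D(\theta_2,\theta)\},&t\ge\tau,\\[2mm]\displaystyle\min_{\theta\in\Theta}\{(\tau-t)\,\mathcal D(\theta_1,\theta)+(T-\tau)\,\mathcal D(\theta_2,\theta)\},&t\le\tau.\end{cases}\tag{3.5}$$
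If $\tau\le t\le\tau'$, then $\vartheta'$ is a single regime on $[0,t]$ and $\vartheta$ is a single regime on $[t,T]$. Hence
$$\mathcal I(\vartheta,t)+\mathcal I(\vartheta',t)\le2\Psi_{1/2}(\vartheta,\vartheta').\tag{3.6}$$
Our upper bound rests on this inequality, and our converse on a case of equality.

**Proposition 3.3.** *Let $\vartheta\in\mathcal P_\kappa$, $x=|t-\tau|$ and $\mathcal D_0=\mathcal D(\theta_1,\theta_2)$. Put $\ell=\tau$ if $t>\tau$, and $\ell=T-\tau$ otherwise. Then $\mathcal I=\mathcal I(\vartheta,t)$ satisfies*
$$\mathcal I\asymp\delta^2x,\qquad\mathcal D_0x-\mathcal I\asymp\frac{\delta^2x^2}T,\qquad\mathcal I=(1+O(\delta))\,\frac J4\,\frac{\ell x}{\ell+x}.$$

*Proof.* By symmetry, take $t>\tau$. By Proposition 3.1(iv), a minimiser $\theta^*$ in (3.5) satisfies
$$\|\theta^*-\theta_1\|\le K\delta x/T,\qquad\|\theta^*-\theta_2\|\asymp\delta.\tag{3.7}$$
This gives the first claim. It also gives $\mathcal D_0x-\mathcal I\le Kx\delta\|\theta^*-\theta_1\|\le K\delta^2x^2/T$.

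For the reverse inequality, insert $\theta=\theta_1+z(\theta_2-\theta_1)$ with $0\le z\le1/2$. Proposition 3.1(iii) yields $\mathcal I\le KTz^2\delta^2+x(\mathcal D_0-kz\delta^2)$. Now take $z$ to be a small multiple of $x/T$.

Finally, within distance $K\delta$ of $\theta_1$, the divergence $\mathcal D$ is $1+O(\delta)$ times the quadratic form with matrix $\Sigma(\theta_1)/4$. Minimising the resulting quadratic gives the last claim. ∎

## 4. A weighted likelihood method for the estimation of the change point

### 4.1. The estimator

On $\mathcal P$, define the measure
$$\Pi(d\vartheta')=\Big\{\frac{\tau'}T\Big(1-\frac{\tau'}T\Big)\Big\}^{(p+1)/2}d\theta_1'\,d\theta_2'\,d\tau'.$$
Its density vanishes at the ends of the sample, which makes trimming unnecessary. The estimator $\tilde\tau$ is the solution $t$ of
$$\int_{\{\tau'>t\}}e^{\mathcal I(\vartheta',t)}\mathcal L_{\vartheta'}\,\Pi(d\vartheta')=\int_{\{\tau'<t\}}e^{\mathcal I(\vartheta',t)}\mathcal L_{\vartheta'}\,\Pi(d\vartheta').\tag{4.1}$$
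The function $\mathcal I(\vartheta',t)$ is continuous and does not decrease as $t$ moves away from $\tau'$. So the left side of (4.1) decreases continuously and strictly to zero, and the right side increases continuously from zero. The solution therefore exists and is unique. It involves no tolerance or confidence level.

**Accuracy of the proposed estimator**

**Proposition 4.1.** *For all $T\ge1$, all $\vartheta\in\mathcal P_\kappa$ and all $t\in[0,T]\setminus\{\tau\}$,*
$$\mathcal R_\vartheta(\tilde\tau,t)\le K\{1+\mathcal I(\vartheta,t)\}^K\,e^{-\mathcal I(\vartheta,t)}.\tag{4.2}$$

The proof is in Appendix A. Together with Proposition 3.3, it gives the following.

**Corollary 4.1.** *For all $\vartheta\in\mathcal P_\kappa$ and $x>0$, we have $P_\vartheta(|\tilde\tau-\tau|\ge x)\le Ke^{-k\delta^2x}$.*

Thus $\tilde\tau$ satisfies the conclusions of Propositions 4.1–4.4 of CMN, without their eigenvalue assumptions. Moreover, $(\tilde\tau-\tau)/T\to0$ in probability as soon as $\delta^2T\to\infty$. Remark 1 of CMN asks for $\delta T^{1/2-r}\to\infty$ with some $r>0$.

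### 4.2. Optimality of the exponent

**Proposition 4.2.** *For every $\kappa$ there are $\eta>0$ and $\kappa'\in(0,\kappa]$ with the following property. Let $\vartheta\in\mathcal P_\kappa$ and $\kappa T\le t\le(1-\kappa)T$, and suppose that*
$$\mathcal I:=\mathcal I(\vartheta,t)\ge K,\qquad\delta|t-\tau|\le\eta T.$$
*Then there is a model $\vartheta'\in\mathcal P_{\kappa'}$, with its break on the other side of $t$ and with $\mathcal I':=\mathcal I(\vartheta',t)\asymp\mathcal I$, such that every estimator $\bar\tau$ satisfies*
$$e^{\mathcal I+y}\,\mathcal R_\vartheta(\bar\tau,t)+e^{\mathcal I'-y}\,\mathcal R_{\vartheta'}(\bar\tau,t)\ge k\,\mathcal I^{-1/2}\qquad\text{for all }|y|\le\sqrt{\mathcal I}.\tag{4.3}$$

The proof is in Appendix A. For any fixed shift, the proposition covers errors up to a fixed fraction of $T$. For $\delta\le\eta$, the condition $\delta|t-\tau|\le\eta T$ is automatic. Taking $y=0$ shows that even an estimator designed for the one date $t$ cannot beat the exponent at both models. Other values of $y$ give a pointwise statement.

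**Corollary 4.2.** *Suppose that $\bar\tau$ satisfies (4.2) on $\mathcal P_{\kappa'}$, with some constant $A$ in place of $K$. Then, uniformly in the range of Proposition 4.2,*
$$\log\mathcal R_\vartheta(\bar\tau,t)=-\mathcal I+O(\log\mathcal I)\qquad\text{as }\mathcal I\to\infty,$$
*where the implied constant also depends on $A$. In particular, this holds for $\tilde\tau$.*

*Proof.* The upper bound is assumed. For the lower bound, take $y=(A+1)\log\mathcal I$ in (4.3). The second term is then $O(1/\mathcal I)$, so $\mathcal R_\vartheta(\bar\tau,t)\ge\mathcal I^{-A-2}e^{-\mathcal I}$ for large $\mathcal I$. ∎

**Remark 1.** No estimator satisfies (4.2) throughout $\mathcal P_{\kappa'}$ with the linear exponent $\mathcal D_0x$ in place of $\mathcal I$. Otherwise, Corollary 4.2 and Proposition 3.3 would give $\delta^2x^2/T=O(\log(\delta^2x))$. For a fixed shift, this fails when $\sqrt{T\log T}\ll x\le kT$. The minimisation in (3.5) is therefore a real cost of the unknown regimes.

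**Remark 2.** A pointwise lower bound needs some restriction on the estimator, since a constant estimator is perfect at one date. Corollary 4.2 says that a larger exponent at one model must be paid for by a smaller one at another.

### 4.3. Comparison with the maximum log-likelihood method

Let $\mathcal C=\max_\lambda\psi_\lambda(\theta_2,\theta_1)$ be the Chernoff information rate. By Proposition 3.1(i),
$$\mathcal C\le\psi_{1/2}+\tfrac12|\dot\psi_{1/2}|<\mathcal D_0.$$
The next result is the analogue of a familiar fact for independent observations. We include it for comparison and prove it in Appendix A.

**Proposition 4.3.** *Fix $\theta_1\ne\theta_2$ and let $\tau=sT$ with $0<s<1$. Then*
$$\limsup_{y\downarrow0}\ \limsup_{T\to\infty}\ \frac{-\log\mathcal R_\vartheta(\hat\tau,\tau+yT)}{yT}\le\mathcal C.$$

For $\tilde\tau$, the same double limit equals $\mathcal D_0$. So for every fixed shift and all small $y$, a delay of $yT$ is exponentially more likely with the MLL estimator than with $\tilde\tau$.

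## 5. The exact constant for shrinking shifts

In this section $\vartheta\in\mathcal P_\kappa$ varies with $T$, with $\delta\to0$ and $\delta^2T\to\infty$. Let $B$ be a two-sided standard Brownian motion, and let $\zeta$ be the unique solution $z$ of
$$\int_{\mathbb R}\operatorname{sign}(u-z)\exp\Big\{B(u)-\frac{|u|}2+\frac{|u-z|}4\Big\}du=0.\tag{5.1}$$

**Proposition 5.1.** *The variable $J(\tilde\tau-\tau)$ converges in distribution to $\zeta$, and*
$$P(|\zeta|>z)\sim\frac2\pi\,e^{-z/4}\qquad\text{as }z\to\infty.$$

**Proposition 5.2.** *Every sequence of estimators $\bar\tau$, even one that knows $\theta_1$ and $\theta_2$, satisfies*
$$\limsup_{z\to\infty}\ e^{z/4}\limsup_{T\to\infty}\ \sup_{\kappa T\le\tau\le(1-\kappa)T}P_\vartheta(J|\bar\tau-\tau|>z)\ge\frac2\pi.$$

The proofs are in Appendix B. Proposition 5.1 holds along every sequence of dates in this range, so $\tilde\tau$ gives equality in Proposition 5.2. The usual limit for maximum likelihood is the maximiser of $B(u)-|u|/2$. Its tail has order $z^{-3/2}e^{-z/8}$, by the formula in Yao (1987).

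## 6. Conclusion

With both regimes unknown, one estimator achieves the exponent (3.5) for every shift and error size. It also has the best tail constant for shrinking shifts. The results assume continuous observation and a known compact parameter set. We have not proved optimality when $\delta|t-\tau|>\eta T$, although the upper bound holds there. The best power in (4.2) also remains open.

## Appendix A. Proofs of Propositions 4.1, 4.2 and 4.3

Write $Z(\vartheta')=\mathcal L_{\vartheta'}/\mathcal L_\vartheta$. In A.1–A.3 we treat $t\ge\tau$. The other case has the same proof, since $\Psi$, $d$, $\Pi$ and $\mathcal I$ are unchanged when models and dates are reflected by $v\mapsto T-v$.

### A.1. Preliminaries

Put $\Pi_0=T^{-p-1}\delta^{-2}$ and $\mathcal I=\mathcal I(\vartheta,t)$. For $n\ge1$, let
$$S_n=\{\vartheta':\tau'>t,\ n-1\le d(\vartheta,\vartheta')<n\},\qquad M_n=\frac1{\Pi_0}\int_{S_n}Z(\vartheta')\,e^{\mathcal I(\vartheta',t)-\mathcal I}\,\Pi(d\vartheta').$$

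**Lemma A.1.** *Let $\vartheta\in\mathcal P_\kappa$, $\delta^2T\ge1$, $t\ge\tau$, $0<\epsilon\le1/2$ and $\lambda=(1-\epsilon)/2$. Then*
$$E_\vartheta M_n^\lambda\le K(n/\epsilon)^K\exp\{-(1-\epsilon)\mathcal I-k\epsilon n^2\}.$$

*Proof. Step 1: one small set.* Let $\vartheta'\in S_n$ and $\mathcal I'=\mathcal I(\vartheta',t)$. Proposition 3.1(i) gives
$$2\lambda\Psi_{1/2}+k\epsilon d^2\le\Psi_\lambda\le Kd^2.$$
Let $q$ be a large constant multiple of $1/\epsilon$. By (3.6),
$$(1-1/q)\Psi_\lambda\ge\lambda(\mathcal I+\mathcal I')+k\epsilon d^2.\tag{A.1}$$

Let $C\subset S_n$ have positive measure and $d$-diameter at most $k/q$. Choose $\vartheta'\in C$ with $\mathcal I'\ge\sup_C\mathcal I(\cdot,t)-1$. Let $Y$ be the $\Pi$-average of $\mathcal L_{\vartheta''}/\mathcal L_{\vartheta'}$ over $\vartheta''\in C$. By Jensen's inequality and Proposition 3.2(ii), $E_{\vartheta'}Y^q\le2$.

Put $\gamma=\lambda/q$ and $\lambda_1=(\lambda-\gamma)/(1-\gamma)\le\lambda$. Hölder's inequality and Proposition 3.2(i) give
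$$\int\mathcal L_\vartheta^{1-\lambda}\mathcal L_{\vartheta'}^\lambda Y^\lambda\le\Big(\int\mathcal L_\vartheta^{1-\lambda_1}\mathcal L_{\vartheta'}^{\lambda_1}\Big)^{1-\gamma}(E_{\vartheta'}Y^q)^\gamma\le Ke^{-(1-\gamma)\Psi_{\lambda_1}}.$$
By concavity, $\Psi_{\lambda_1}\ge(\lambda_1/\lambda)\Psi_\lambda$, so $(1-\gamma)\Psi_{\lambda_1}\ge(1-1/q)\Psi_\lambda$. By (A.1), the part of $M_n$ coming from $C$ has $\lambda$th moment at most
$$K\{\Pi(C)/\Pi_0\}^\lambda\exp\{-(1-\epsilon)\mathcal I-k\epsilon(n-1)^2\}.\tag{A.2}$$

*Step 2: a partition of $S_n$.* For $\tau'>\tau$,
$$d^2=\tau\|\theta_1'-\theta_1\|^2+(\tau'-\tau)\|\theta_1'-\theta_2\|^2+(T-\tau')\|\theta_2'-\theta_2\|^2.$$
Hence, on $S_n$,
$$T\|\theta_1'-\theta_1\|^2+\delta^2(\tau'-\tau)+(T-\tau')\|\theta_2'-\theta_2\|^2\le Kn^2.\tag{A.3}$$
Divide $S_n$ into the layers $2^{-j-1}T<T-\tau'\le2^{-j}T$, $j\ge0$. On layer $j$, use the coordinates
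$$\big(\sqrt T\,\theta_1',\ \sqrt{2^{-j}T}\,\theta_2',\ 2^j\delta^2\tau'\big).$$
In these coordinates $\Pi$ has density at most $2^{-j}\Pi_0$.

The layer lies in a cube of side $Kn^2$. This is immediate from (A.3), except for the last coordinate when $2^{-j}<\kappa/2$. In that case a non-empty layer has $\tau'-\tau\ge\kappa T/2$, so $\delta^2T\le Kn^2$. The last coordinate ranges over an interval of length at most $\delta^2T$, which gives the claim.

Any two points of the layer satisfy
$$\|\theta_1''-\theta_2'\|^2\le K(\delta^2+2^jn^2/T)\le K2^jn^2\delta^2.$$
So the part of the layer in a cube of side $l\le1$ has squared $d$-diameter at most $Kn^2l$. Take $l=k\epsilon^2/n^2$. Then the layer splits into at most $K(n/\epsilon)^K$ sets to which Step 1 applies, each with $\Pi(C)\le2^{-j}\Pi_0$.

The map $x\mapsto x^\lambda$ is subadditive and $\lambda\ge1/4$. Summing (A.2) over these sets and over $j$ proves the lemma. ∎

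### A.2. Proof of Proposition 4.1

We may assume that $\mathcal I$ exceeds a large constant. Then $\delta^2T\ge1$, by Proposition 3.3. Put $\epsilon=1/\mathcal I$ and
$$C_0=\{\vartheta':\ \|\theta_j'-\theta_j\|\le k\epsilon/\sqrt T\ \text{ for }j=1,2,\quad\tau-k\epsilon^2\delta^{-2}\le\tau'\le\tau\}.$$
For small $k$, this set lies in $\mathcal P$ and has $\Pi$-measure at least a constant times $\epsilon^{2p+4}\Pi_0$. On it, $d(\vartheta,\vartheta')$ is at most a small multiple of $\epsilon$.

By Proposition 3.1, for all $\theta,\theta',\theta''\in\Theta$,
$$\begin{aligned}\mathcal D(\theta',\theta'')&\ge\mathcal D(\theta,\theta'')-K\|\theta'-\theta\|\big(\|\theta-\theta''\|+\|\theta'-\theta\|\big)\\&\ge(1-\epsilon)\mathcal D(\theta,\theta'')-K\epsilon^{-1}\|\theta'-\theta\|^2.\end{aligned}$$
Apply this to $\theta=\vartheta(v)$ and $\theta'=\vartheta'(v)$, integrate over $[0,t]$, and minimise over $\theta''$. This gives $\mathcal I(\vartheta',t)\ge\mathcal I-K$ on $C_0$.

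Let $\bar Z$ be the $\Pi$-average of $Z$ over $C_0$. Jensen's inequality and Proposition 3.2(ii) with $q=\mathcal I$ give $E_\vartheta\bar Z^{-\mathcal I}\le2$. Hence $P_\vartheta(\bar Z<1/e)\le2e^{-\mathcal I}$.

If $\tilde\tau\ge t$, the left side of (4.1) is at least the right side. If also $\bar Z\ge1/e$, it follows that $\sum_nM_n\ge k\epsilon^{2p+4}$. Markov's inequality and Lemma A.1 now give
$$P_\vartheta(\tilde\tau\ge t)\le2e^{-\mathcal I}+K\epsilon^{-K}e^{-(1-\epsilon)\mathcal I}\sum_{n\ge1}n^Ke^{-k\epsilon n^2}\le K\mathcal I^Ke^{-\mathcal I}.\qquad∎$$

### A.3. Proof of Proposition 4.2

*Step 1: models that give equality in (3.6).* Put $x=t-\tau$, and let $\theta^*$ be a minimiser in (3.5). Let $0\le w\le K_1x/T$. The constant $K_1$ is chosen in Step 2, and $\eta$ is then taken small in terms of $K_1$. Note that $w\le K_1$ and $w\delta\le K_1\eta$.

The map $\theta\mapsto\nabla\mathcal D(\theta,\theta_2)$ vanishes at $\theta_2$ and has derivative $-\Sigma(\theta_2)/2$ there. By the inverse function theorem, the equation
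$$\nabla\mathcal D(\theta_2',\theta_2)=-w\,\nabla\mathcal D(\theta^*,\theta_2)\tag{A.4}$$
has a solution $\theta_2'$ near $\theta_2$ that is continuous in $w$. By Proposition 3.1(iii) and (3.7), $\|\theta_2'-\theta_2\|\asymp w\delta$, with constants independent of $K_1$. Define
$$\vartheta'=(\theta^*,\theta_2',\tau'),\qquad\text{where}\quad\tau'-t=w(T-\tau').$$

We claim that $\theta_2$ minimises $H=\mathcal D(\theta_2',\cdot)+w\mathcal D(\theta^*,\cdot)$ over $\Theta$. By Proposition 3.1(iv), every minimiser lies in the ball of radius $Kw(1+w)\delta$ about $\theta_2'$, and so does $\theta_2$. By Proposition 3.1(ii), the least eigenvalue of the Hessian of $H$ at a point $\theta$ of this ball is at least
$$k-K\|\theta-\theta_2'\|-Kw\|\theta-\theta^*\|\ge k-Kw(1+w)^2\delta>0.$$
So $H$ is strictly convex on the ball. By (A.4), $\theta_2$ is a critical point, and the claim follows.

Let $\Psi^-$ and $\Psi^+$ be the parts of $\Psi(\vartheta,\vartheta')$ coming from $[0,t]$ and $[t,T]$. We have shown that
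$$\mathcal I=2\Psi^-_{1/2},\qquad\mathcal I'=2\Psi^+_{1/2}.$$

*Step 2: the choice of $w$.* The quantity $\mathcal I+\dot\Psi^-_{1/2}$ does not depend on $w$. By Propositions 3.1(i) and 3.3, it is $\asymp\delta^2x$. The quantity $\mathcal I'-\dot\Psi^+_{1/2}$ is continuous in $w$, and
$$\mathcal I'-\dot\Psi^+_{1/2}\asymp\mathcal I'\asymp(T-\tau')(w+w^2)\delta^2=(T-t)w\delta^2.$$
None of these constants depends on $K_1$. So if $K_1$ is large, the two quantities are equal for some $w\in(0,K_1x/T]$. For this $w$, writing $d=d(\vartheta,\vartheta')$, we have
$$2\Psi_{1/2}=\mathcal I+\mathcal I',\qquad\dot\Psi_{1/2}=\mathcal I'-\mathcal I,\qquad\mathcal I'\asymp\mathcal I\asymp d^2.\tag{A.5}$$

Moreover, $\tau'>t$ and $T-\tau'\ge\kappa T/(1+K_1)$. For small $\eta$, the parameters $\theta^*$ and $\theta_2'$ are within $\kappa/2$ of $\theta_1$ and $\theta_2$. They are distinct because $\mathcal I'>0$. Thus $\vartheta'\in\mathcal P_{\kappa'}$ with $\kappa'=\kappa/(2+K_1)$.

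*Step 3: the tilted law.* Write $Z=Z(\vartheta')$ and $F(\lambda)=\log E_\vartheta Z^\lambda$. Define
$$d\mathbb Q=Z^{1/2}e^{-F(1/2)}\,dP_\vartheta.$$
Under $P_\vartheta$, the process $X$ is affine in $W$, so $\log Z$ lies in the Wiener chaos of order at most two. Diagonalising its quadratic part gives
$$\log Z=c_0+\sum_j\{\beta_jN_j+\gamma_j(N_j^2-1)\},$$
with independent standard normal $N_j$ and square-summable coefficients. Since $E_\vartheta Z=1$, every $\gamma_j$ is less than $1/2$. Gaussian integration gives
$$\ddot F(\lambda)=\sum_j\Big\{\frac{2\gamma_j^2}{(1-2\lambda\gamma_j)^2}+\frac{\beta_j^2}{(1-2\lambda\gamma_j)^3}\Big\}.$$

Put $v=\ddot F(1/2)$. For complex $\lambda$ with $|\lambda-1/2|\le1/4$, the ratio $(1-2\lambda\gamma_j)/(1-\gamma_j)$ is within $1/2$ of $1$. Hence $F$ is analytic on this disc with $|\ddot F|\le8v$, and $\ddot F\asymp v$ on its real diameter.

By Proposition 3.2(i), $F=-\Psi+O(1)$ on $[0,1]$. Second differences with step $1/4$ give $v\asymp d^2$ once $d$ is large. First differences with step $1/d$, together with (A.5), then give
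$$\dot F(1/2)=\mathcal I-\mathcal I'+O(d).$$

By Cauchy's estimates, the characteristic function of $\log Z$ under $\mathbb Q$ is
$$\exp\{i\nu\dot F(1/2)-v\nu^2/2+O(v|\nu|^3)\}\qquad\text{for }|\nu|\le1/8.$$
Esseen's smoothing inequality shows that the distribution function of $\log Z$ is within $K/d$ of the normal one with mean $\dot F(1/2)$ and variance $v$.

For $|y|\le\sqrt{\mathcal I}$, the point $\mathcal I-\mathcal I'+2y$ is a bounded number of standard deviations from that mean. So there is a constant $K_2$ such that, for all large $d$, the event
$$\Omega=\{0\le\log Z-(\mathcal I-\mathcal I'+2y)\le K_2\}$$
has $\mathbb Q(\Omega)\ge k/d$. On $\Omega$, the first identity in (A.5) gives
$$\frac{d\mathbb Q}{dP_\vartheta}\le Ke^{\mathcal I+y},\qquad\frac{d\mathbb Q}{dP_{\vartheta'}}\le Ke^{\mathcal I'-y}.$$
Splitting $\Omega$ according to whether $\bar\tau\ge t$ proves (4.3). ∎

### A.4. Proof of Proposition 4.3

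Write $\psi_\lambda=\psi_\lambda(\theta_2,\theta_1)$. Fix $\lambda<1$ to the right of its maximiser, fix $\epsilon>0$, and put $z=(1+\epsilon)y$. Let $\mathbb Q$ be the law with regime $\theta_1$ before $sT$, regime $\theta_2$ after $(s+z)T$, and the drift $L+g-bx$ of (3.4) in between.

The estimate (3.2) also applies to the middle regime, with $g$ adjoined to the base functions. Together with Doob's inequality, it shows that, in $\mathbb Q$-probability,
$$\frac1T\log\frac{d\mathbb Q}{dP_{\vartheta'}}\longrightarrow\mathcal K(\vartheta'):=\int_0^1\rho_u(\vartheta'(uT))\,du.$$
The convergence is uniform in $(\theta_1',\theta_2',\tau'/T)$, because $\int_0^tV^\top V\,dv$ is monotone in $t$. On the two outer pieces, $\rho_u(\theta)=\frac12(\theta-\theta_j)^\top\Sigma(\theta_j)(\theta-\theta_j)$. On the middle piece, $\rho_u$ is a non-negative quadratic polynomial $\rho$ that does not depend on $y$. It is the Kullback–Leibler rate of the middle regime relative to $\theta$.

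By Jensen's inequality and Proposition 3.2(i),
$$(1-\lambda')\rho(\theta_2)+\lambda'\rho(\theta_1)\ge\psi_{\lambda'}\qquad\text{for all }\lambda'\in[0,1].$$
By (3.4), equality holds at $\lambda'=\lambda$. This line is therefore tangent to $\psi$, so
$$\rho(\theta_2)=\psi_\lambda-\lambda\dot\psi_\lambda,\qquad\rho(\theta_1)=\rho(\theta_2)+\dot\psi_\lambda<\rho(\theta_2).$$

The model $(\theta_1,\theta_2,(s+z)T)$ has $\mathcal K=z\rho(\theta_1)$. Suppose that, along a sequence $y\downarrow0$, some model with $\tau'\le(s+y)T$ has $\mathcal K\le z\rho(\theta_1)$. Since $\theta_1\ne\theta_2$, the outer pieces force $\theta_j'\to\theta_j$. The middle piece then contributes at least
$$y\rho(\theta_1)+\epsilon y\rho(\theta_2)-o(y)>z\rho(\theta_1),$$
a contradiction. By compactness, $\mathbb Q(\hat\tau>\tau+yT)\to1$ for every small $y$.

Since $\mathcal K(\vartheta)=z\rho(\theta_2)$, changing the measure gives
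$$\mathcal R_\vartheta(\hat\tau,\tau+yT)\ge\exp\{-Tz\rho(\theta_2)-o(T)\}.$$
Finally, let $\epsilon\downarrow0$ and let $\lambda$ decrease to the maximiser of $\psi$. Then $\rho(\theta_2)\to\mathcal C$. ∎

## Appendix B. Proofs of Propositions 5.1 and 5.2

Dufresne (1990) proved that, for $\nu>0$, the variable $\int_0^\infty e^{B(u)-\nu u/2}du$ has the law of $2/\Gamma_\nu$, where $\Gamma_\nu$ is gamma distributed with shape $\nu$ and scale one. Put
$$Y_z=\int_0^ze^{B(u)-u/4}du,\qquad Y_z'=\int_0^ze^{B(-u)-u/4}du,$$
and write $Y=Y_\infty$ and $Y'=Y_\infty'$. Then $Y$ and $Y'$ are independent, and each has the law of $4/N^2$ with $N$ standard normal. Hence
$$P(Y>y)=\sqrt{\frac8{\pi y}}\ \chi(y),\qquad0\le\chi\le1,\qquad\lim_{y\to\infty}\chi(y)=1.\tag{B.1}$$
This law is stable of index $1/2$, so $Y+Y'$ has the law of $16/N^2$.

### B.1. Proof of Proposition 5.1

*Step 1: the limit law.* Fix $z$ and put $t=\tau+z/J$. Use the local coordinates
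$$\vartheta'=\big(\theta_1+h_1/\sqrt T,\ \theta_2+h_2/\sqrt T,\ \tau+u/J\big),\qquad h=(h_1,h_2).$$
Let $\ell_T(h)$ and $\xi_T(u)$ be the values of $\log Z$ at $u=0$ and at $h=0$, respectively. By (3.2), $\ell_T$ is a quadratic polynomial with $O_P(1)$ coefficients. By (3.2) and the functional central limit theorem for continuous martingales, $\xi_T$ converges in law, locally uniformly, to $B(u)-|u|/2$.

The difference $\log Z-\ell_T-\xi_T$ involves only the interval between $\tau$ and $\tau'$. By Doob's inequality, it is $O_P((\delta^2T)^{-1/2})$ uniformly on bounded sets. On such sets, Proposition 3.3 gives $\mathcal I(\vartheta',t)\to|u-z|/4$ uniformly, and the density of $\Pi$ is asymptotically constant.

Restrict the integrals in (4.1) to the box $\|h\|\le m$, $|u|\le m$, where $m>|z|+1$. They become
$$(1+o_P(1))\,c_{T,m}\int e^{\xi_T(u)+|u-z|/4}\,du,$$
taken over $[z,m]$ and $[-m,z]$, respectively. The common factor $c_{T,m}$ is $\asymp\Pi_0\int_{\|h\|\le m}e^{\ell_T(h)}dh$. Thus $\Pi_0/c_{T,m}=O_P(1)$, uniformly in $m$.

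To control the rest, apply Lemma A.1 and its mirror image to the model $\vartheta_t=(\theta_1,\theta_2,t)$, with $\epsilon=1/2$. For this model $\mathcal I=0$. By (A.3), each $d$-ball of fixed radius about $\vartheta_t$ lies in a fixed box for all large $T$. So the integrals outside the box, divided by $\Pi_0$, tend to zero in $P_{\vartheta_t}$-probability as $T\to\infty$ and then $m\to\infty$. The same holds under $P_\vartheta$, whose Kullback–Leibler divergence relative to $P_{\vartheta_t}$ is at most $K|z|$.

The ratio of the two sides of (4.1) therefore converges in law to the ratio of the positive and negative parts of (5.1). By monotonicity in $t$ and $z$, the lower and upper limits of $P_\vartheta(J(\tilde\tau-\tau)>z)$ lie between $P(\zeta>z)$ and $P(\zeta\ge z)$. This proves the convergence in distribution.

*Step 2: the tail.* For $z>0$, let $\tilde Y_z=\int_0^ze^{B(u)-3u/4}du$. By (5.1), the event $\zeta>z$ is
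$$e^{B(z)-z/2}\,Y''>e^{z/4}(Y'+\tilde Y_z),$$
where $Y''$ is a copy of $Y$ independent of $(B(u))_{u\le z}$. By (B.1),
$$P(\zeta>z)=\sqrt{8/\pi}\;e^{-z/4}\,E\Big[e^{B(z)/2-z/8}(Y'+\tilde Y_z)^{-1/2}\,\chi\big(e^{3z/4-B(z)}(Y'+\tilde Y_z)\big)\Big].$$
The factor $e^{B(z)/2-z/8}$ adds the drift $1/2$ to $B$ on $[0,z]$, and so turns $\tilde Y_z$ into $Y_z$. Thus
$$e^{z/4}P(\zeta>z)=\sqrt{8/\pi}\;E\Big[(Y'+Y_z)^{-1/2}\,\chi\big(e^{z/4-B(z)}(Y'+Y_z)\big)\Big].$$
The integrand is bounded by the integrable variable $Y'^{-1/2}$. By dominated convergence, the right side tends to
$$\sqrt{8/\pi}\;E(Y+Y')^{-1/2}=\sqrt{8/\pi}\;\frac{E|N|}4=\frac1\pi.$$
The law of $\zeta$ is symmetric, which completes the proof. ∎

### B.2. Proof of Proposition 5.2

Measure time from $T/2$ in units of $1/J$. Let $P_u$ be the law with the break at $u$, and let $\bar u$ be the rescaled estimator. Denote the supremum in the proposition by $G_T(z)$, and put $G=\limsup_TG_T$.

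Fix $m>0$ and a date $t$. The sum of the two error probabilities of a test is at least the integral of the smaller density. Applied to two weighted mixtures, this gives
$$\int_0^me^{z/4}\{P_{t-z}(\bar u>t)+P_{t+z}(\bar u\le t)\}\,dz\ge E_t\min_{\pm}\int_0^me^{z/4}\frac{dP_{t\pm z}}{dP_t}\,dz.$$
By the convergence of $\xi_T$ in B.1, the lower limit of the right side is at least $E\min(Y_m,Y_m')$.

Integrate over $t\in[0,M]$, and change variables to the break date in each term on the left. The left side is then at most $(M+2m)\int_0^me^{z/4}G_T(z)\,dz$. Let $T\to\infty$, using Fatou's lemma on both sides. Then divide by $M$ and let $M\to\infty$. We obtain
$$\int_0^me^{z/4}G(z)\,dz\ge E\min(Y_m,Y_m')=\int_0^\infty P(Y_m>y)^2\,dy.\tag{B.2}$$

Fix $0<\epsilon<1$ and put $\beta=1/2-\epsilon/4$. The variable $Y-Y_m$ is $e^{B(m)-m/4}$ times an independent copy of $Y$, and $EY^\beta<\infty$. Markov's inequality gives
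$$P(Y-Y_m>\epsilon y)\le\epsilon^{-\beta}\,EY^\beta\;y^{-1/2}\exp\Big\{\frac\epsilon4\Big(\log y-\frac{\beta m}2\Big)\Big\}.$$
As $m\to\infty$, this is $o(y^{-1/2})$ uniformly for $1\le y\le e^{(1-\epsilon)m/4}$. Also,
$$P(Y_m>y)\ge P(Y>(1+\epsilon)y)-P(Y-Y_m>\epsilon y).$$
Squaring, integrating over that range of $y$ and using (B.1), we find
$$\liminf_{m\to\infty}\frac1m\int_0^\infty P(Y_m>y)^2\,dy\ge\frac8{\pi(1+\epsilon)}\cdot\frac{1-\epsilon}4.$$
Let $\epsilon\downarrow0$. By (B.2), the averages of $e^{z/4}G(z)$ over $[0,m]$ have lower limit at least $2/\pi$. Hence $\limsup_{z\to\infty}e^{z/4}G(z)\ge2/\pi$. ∎
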